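# Group Walk Centrality on Homogeneous Graphs: Spectrum, Optimum, and Random Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group walk centrality $H(S)$ of a vertex set $S$ is the mean time that a stationary random walk needs to reach $S$. On a vertex-transitive graph, every single vertex has centrality equal to the Kemeny constant $\mathcal K$, but groups of equal size can differ. We ask what replaces $\mathcal K$ for the best group of $k$ vertices, and how much that group gains over a random one. We define a spectral quantity $\mathcal K_k$ with $\mathcal K_1=\mathcal K$. On every connected unweighted walk-regular graph with $n\ge 2k$ vertices, the optimum is at least $\mathcal K_k$, while the greedy value and the mean over random groups are at most an absolute constant times $\mathcal K_k$. For unweighted vertex-transitive graphs of bounded degree and $2\le k=o(n)$, we give an asymptotically exact spectral formula for the optimum. In this setting the optimum is at most $(\pi/3+o(1))\mathcal K_k$, and the mean over random groups is at most $6+o(1)$ times the optimum. Cycles attain both constants. In the same setting, we determine exactly when random groups are asymptotically optimal.

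## 1 Introduction

The walk centrality $H_j$ of a vertex $j$ is the mean time for a random walk, started from its stationary distribution, to hit $j$. Its stationary average over $j$ is the Kemeny constant $\mathcal K$, which equals the sum of the reciprocals of the nonzero eigenvalues of the normalized Laplacian. When symmetry makes all vertices equally central, the spectrum therefore gives the centrality of each of them.

Xia, Xu, Zhang, and Zhang [21] extended $H_j$ to the group walk centrality (GWC) $H(S)$ of a set $S$. They proved that minimizing $H(S)$ over groups of $k$ vertices is NP-hard, already on 3-regular graphs, and they designed greedy algorithms for the problem. In their experiments on small real networks, uniformly random groups are far worse than optimal ones.

**Motivations.** An optimizer can beat a random choice by picking central vertices, and by placing its vertices well relative to one another. On a vertex-transitive graph only the second advantage remains. How large can it be? And does the identity $\min_jH_j=\mathcal K$ have an analogue for groups?

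Neither answer is apparent. The value $H(S)$ depends on the eigenvectors and on the mutual positions of all $k$ vertices. Moreover, symmetry alone does not limit the advantage: if edge weights are allowed, it is unbounded on four vertices (Section 7).

**Contributions.** Let $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$ be the eigenvalues of the normalized Laplacian of a connected unweighted graph. Let $H_k^*$ and $\bar H_k$ be the minimum and the mean of $H(S)$ over all groups of size $k$. We answer both questions through the quantity

$$\mathcal K_k=\int_0^\infty\Big(\frac1k\sum_{i=1}^n e^{-\sigma_it}-1\Big)_+dt .$$

- For walk-regular graphs of any degree, a class containing the vertex-transitive graphs, and for $k\le n/2$, we prove $\mathcal K_k\le H_k^*\le\bar H_k\le C\mathcal K_k$ with an absolute constant $C$. The exact greedy algorithm of [21] obeys the same upper bound (Theorem 4.3).
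- For vertex-transitive graphs of bounded degree and $2\le k=o(n)$, we prove $H_k^*=(1+o(1))\big(\mathcal K_k+c_k/(k^2\sigma_2)\big)$, where $c_k$ is an explicit number depending only on $k$ (Theorem 6.4).
- Under the same assumptions, $H_k^*\le(\pi/3+o(1))\mathcal K_k$ and $\bar H_k\le(6+o(1))H_k^*$, and neither constant can be improved. Also, $\bar H_k/H_k^*\to1$ if and only if $k^2\sigma_2\mathcal K_k\to\infty$.

The sharp constants come from a rigidity phenomenon. If optimization gains a constant factor on such a graph, then its low eigenfunctions are asymptotically those of a circle.

## 2 Preliminaries

This section fixes notation, writes GWC as an energy, and states the geometric results that we use.

### 2.1 Notations

Unless stated otherwise, $\mathcal G=(V,E)$ is a connected, simple, unweighted, $d$-regular graph with $n\ge2$ vertices. We write $x\sim y$ for adjacency, $\operatorname{dist}$ for graph distance, $\delta_x$ for the indicator vector of $x$, and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants that may change from line to line.

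Let $P$ be the transition matrix, and let $\mathcal L=I-P$, with pseudoinverse $\mathcal L^\dagger$. The heat kernel $P_t=e^{-t\mathcal L}$ has entries $p_t(x,y)$. The *heat trace* $\Theta(t)=\operatorname{Tr}P_t=\sum_ie^{-\sigma_it}$ is convex and decreases from $n$ to $1$.

A graph is *walk-regular* [10] if, for each length, all vertices have the same number of closed walks of that length. Since $P_t$ is positive semidefinite, such a graph satisfies

$$0\le p_t(x,y)\le p_t(x,x)=\Theta(t)/n. \tag{1}$$

### 2.2 Group Walk Centrality as an Energy

For $\emptyset\ne S\subsetneq V$, delete from $\mathcal L$ the rows and columns in $S$, invert, and pad with zeros. Call the resulting nonnegative matrix $F_S$. Then $\phi=F_S\mathbf 1$ lists the hitting times of $S$, and $H(S)=\mathbf 1^\top\phi/n$. The marginal gain formula of [21] reads

$$H(S)-H(S\cup\{u\})=\frac{\phi_u^2}{nF_S(u,u)},\qquad u\notin S. \tag{2}$$

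The *energy* of a probability vector $\mu$ is

$$Q(\mu)=n\mu^\top\mathcal L^\dagger\mu=\int_0^\infty\big(n\mu^\top P_t\mu-1\big)\,dt .$$

The next lemma is a form of the classical extremal principle for hitting times [2, Chapter 3].

**Lemma 2.1.** *$H(S)$ is the minimum of $Q(\mu)$ over probability vectors supported on $S$.*

*Proof.* Define $\mu^*$ by $\mathcal L\phi=\mathbf 1-n\mu^*$. It vanishes off $S$, is positive on $S$, and sums to one. Applying $\mathcal L^\dagger$ gives $n\mathcal L^\dagger\mu^*=H(S)\mathbf 1-\phi$, which equals $H(S)$ on $S$. Hence every probability vector $\mu$ on $S$ satisfies $Q(\mu)=H(S)+n(\mu-\mu^*)^\top\mathcal L^\dagger(\mu-\mu^*)$. ∎

On the circle $\mathbb T=\mathbb R/\mathbb Z$, let $\chi_j(\theta)=\exp(2\pi\sqrt{-1}\,j\theta)$. For a measure $\nu$ on $\mathbb T$, put

$$\hat\nu(j)=\int\chi_j\,d\nu,\qquad Q_\circ(\nu)=\sum_{j\ne0}\frac{|\hat\nu(j)|^2}{2\pi^2j^2}.$$

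**Lemma 2.2.** *Let $k$ points, possibly repeated, cut $\mathbb T$ into gaps of lengths $g_1,\dots,g_k$. The minimum of $Q_\circ$ over probability measures on these points is*

$$\frac16\sum_ig_i^3=\frac1{6k^2}+\frac16\sum_i\Big(g_i-\frac1k\Big)^2\Big(g_i+\frac2k\Big).$$

*It is attained by the* midpoint weights, *which give each point half of each adjacent gap.*

*Proof.* Let $U$ be the mean-zero primitive of $\nu-d\theta$. Parseval's identity gives $Q_\circ(\nu)=2\int U^2$. On a gap of length $g$ the function $U$ has slope $-1$, so the gap contributes at least $g^3/12$ to $\int U^2$. Equality holds when $U$ vanishes at every midpoint, as it does for the midpoint weights. The displayed identity follows from $\sum_ig_i=1$. ∎

### 2.3 Homogeneous Metric Spaces

We use three classical theorems.

1. If a sequence of pointed metric spaces has uniformly totally bounded balls of each fixed radius, then a subsequence converges to a proper space in the pointed Gromov–Hausdorff sense [12].
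2. A separable metric space of zero two-dimensional Hausdorff measure has topological dimension at most one [14, Chapter VII].
3. If the isometry group of a finite-dimensional, locally compact, connected, locally connected metric space is transitive, then it is a Lie group, and the space is a manifold ([18]; see also [12]).

By the last two, a proper geodesic space with more than one point, a transitive isometry group, and zero two-dimensional Hausdorff measure is isometric to a line or a circle.

## 3 A Kemeny Constant for Vertex Groups

In this section, we define $\mathcal K_k$ and show that it bounds the centrality of every group in a walk-regular graph.

**Definition 3.1 (Group Kemeny constant).** For $1\le k\le n$, let $\mathcal K_k=\int_0^\infty(\Theta(t)/k-1)_+\,dt$. For $k\ge2$, let $t_k$ be the time at which $\Theta(t_k)=k$.

Thus $\mathcal K_1=\sum_{i\ge2}1/\sigma_i=\mathcal K$. The definition gives, for all $t\ge0$,

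$$t\,\Theta(t)\le\int_0^t\Theta\le k(\mathcal K_k+t). \tag{3}$$

Since $\operatorname{Tr}\mathcal L=n$, Jensen's inequality gives $\Theta(t)\ge ne^{-t}$. For $k\le n/2$, it follows that

$$\mathcal K_k\ge\frac nk-1-\ln\frac nk\ge\frac n{7k}. \tag{4}$$

**Theorem 3.2.** *In a walk-regular graph, every group $S$ of $k$ vertices satisfies $H(S)\ge\mathcal K_k$, with equality when $k=1$.*

*Proof.* Let $\mu$ be a probability vector on $S$. Keeping only the constant eigenfunction gives $n\mu^\top P_t\mu\ge1$. Keeping only the diagonal entries gives $n\mu^\top P_t\mu\ge\Theta(t)\sum_x\mu_x^2\ge\Theta(t)/k$, with equality when $k=1$. Integrate the larger of the two bounds and apply Lemma 2.1. ∎

## 4 Random and Greedy Groups on Walk-Regular Graphs

We now prove a matching upper bound. Throughout this section $\mathcal G$ is walk-regular, and all constants are absolute.

### 4.1 Decay of the Heat Trace

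We first show that the heat trace cannot stay on a plateau for long. This step needs the graph to be unweighted.

**Lemma 4.1.** *Let $t>0$ and $D\ge t+\min\{d,\,n/\Theta(t)\}$. For every $u\ge t$,*

$$\Theta(u)-1\le150\,\Theta(t)\,(D/u)^{1/3}.$$

*Proof.* Put $p=\Theta(t)/n$ and

$$b_t(x,y)=\int_t^\infty\big(p_{t'}(x,x)-p_{t'}(x,y)\big)dt'=\frac12\int_t^\infty(\delta_x-\delta_y)^\top P_{t'}(\delta_x-\delta_y)\,dt'.$$

Then $\rho=\sqrt{b_t}$ is a metric. Set $\rho_0=\sqrt{2Dp}$.

We claim that every edge has $\rho$-length at most $\rho_0$. Since $\mathcal LP_{t'}=-\partial_{t'}P_{t'}$, we have $\sum_{y\sim x}b_t(x,y)=d(p-1/n)$. So $b_t\le dp$ on edges. For an edge $xy$ and $f=\delta_x-\delta_y$, the Cauchy–Schwarz inequality gives

$$b_0(x,y)=\tfrac12f^\top\mathcal L^\dagger f\ge\frac{(f^\top f)^2}{2f^\top\mathcal Lf}=\frac d{d+1}.$$

The $d$ values $b_0(x,y)$ with $y\sim x$ sum to less than $d$, so each is less than $2$. Thus $b_t\le\min(dp,2)\le\rho_0^2$ on edges.

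Next, every closed $\rho$-ball of radius $\rho_0$ has at least $1/(2p)$ vertices. Indeed,

$$\sum_yp_t(x,y)\,b_t(x,y)=\int_t^{2t}\big(p_{t'}(x,x)-1/n\big)dt'\le tp\le\rho_0^2/2 .$$

So the ball about $x$ carries at least half of $p_t(x,\cdot)$, while each vertex carries at most $p$.

Fix $x$ and an integer $j\ge1$, and let $B=\{y:\rho(x,y)\le3j\rho_0\}$. If $B\ne V$, follow a path from $x$ that leaves $B$. For $0\le i<j$, let $x_i$ be its first vertex with $\rho(x,x_i)\ge3i\rho_0$. Then $\rho(x,x_i)<(3i+1)\rho_0$, so the $\rho_0$-balls about the $x_i$ are disjoint and lie in $B$. Whether or not $B=V$, we obtain $1/|B|\le1/n+2p/j$.

The integrand defining $b_t$ is decreasing. Hence, for $u\ge2D$, we have $p_u(x,x)\le p_u(x,y)+2b_t(x,y)/u$. Averaging over $y\in B$ yields

$$\Theta(u)-1\le\Theta(t)\big(2/j+36j^2D/u\big).$$

Take $j=\lceil(u/D)^{1/3}\rceil$. For $u<2D$ the lemma follows from $\Theta(u)\le\Theta(t)$. ∎

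### 4.2 The Gain from One More Vertex

Let $H_j^{\rm gr}$ be the value after $j$ steps of the exact greedy algorithm DeterMinGWC of [21]. It starts from a most central vertex and repeatedly adds a vertex of largest gain.

**Lemma 4.2.** *Let $y_j$ denote either $\bar H_j$ or $H_j^{\rm gr}$. For any $\tau\ge0$, put $A=\int_0^\tau(\Theta-1)$ and $Z=\Theta(\tau)-1$. Then $y_1\le A+Zy_1$, and for $j<n-1$,*

$$\frac1{y_{j+1}}\ge\frac1{y_j}+\frac1{A+Zy_j}.$$

*Proof.* We have $y_1=\mathcal K=A+\sum_{i\ge2}e^{-\sigma_i\tau}/\sigma_i$ and $1/\sigma_i\le\mathcal K$. This proves the first claim.

For $\psi\perp\mathbf 1$,

$$\psi^\top F_S\psi=\max_{f|_S=0}\big(2\psi^\top f-f^\top\mathcal Lf\big)\le\psi^\top\mathcal L^\dagger\psi .$$

Summing over an eigenbasis gives $\operatorname{Tr}(F_S(I-P_\tau))\le A$. By (1), $\operatorname{Tr}(F_SP_\tau)\le\Theta(\tau)H(S)$. Hence $\operatorname{Tr}F_S\le A+(Z+1)H(S)$.

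By (2) and the Cauchy–Schwarz inequality, the average gain over $u\notin S$ is at least

$$\frac{H(S)^2}{\operatorname{Tr}F_S}\ge\frac{H(S)^2}{A+(Z+1)H(S)}.$$

The greedy step gains at least this much. A uniform $(j+1)$-set arises by adding a uniform new vertex to a uniform $j$-set, and the last expression is convex in $H(S)$. In both cases, therefore, $y_j-y_{j+1}\ge y_j^2/(A+(Z+1)y_j)$. This rearranges to the second claim. ∎

The two lemmas combine as follows.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be walk-regular, let $2\le k\le n/2$, and put $\eta=\min\{1,(t_k+d)/\mathcal K_k\}$. Then*

$$\mathcal K_k\le H_k^*\le\max\{\bar H_k,H_k^{\rm gr}\}\le(1+C\eta^{1/3})\,\mathcal K_k .$$

*Proof.* By Theorem 3.2, only the last inequality needs proof. Let $t_0=\min(t_k,\mathcal K_k)$ and $D=t_0+\min(d,n/k)$. By (3) and (4), $k\le\Theta(t_0)\le2k$ and $D\le8\eta\mathcal K_k$.

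Given $y>0$, choose $\tau=\max(y,t_0)$. Then (3) and Lemma 4.1 give

$$A+Zy\le a+by^{2/3},\qquad a=k(\mathcal K_k+t_0),\quad b=750\,kD^{1/3}.$$

Put $z_j=1/y_j$. By Lemma 4.2,

$$az_1+bz_1^{1/3}\ge1,\qquad z_{j+1}\ge z_j+\Delta_j,\quad\text{where }\Delta_j=\big(a+bz_j^{-2/3}\big)^{-1}.$$

Since $z_j\ge z_1$, the first inequality implies $\Delta_j\le z_j$. The function $\Phi(z)=az+6bz^{1/3}$ has derivative at least $1/\Delta_j$ on $[z_j,2z_j]$. Hence $\Phi(z_{j+1})\ge\Phi(z_j)+1$, and so $\Phi(z_k)\ge k$.

For $X=y_k/\mathcal K_k\ge1$, this implies

$$X\le1+\eta+9000\,\eta^{1/3}X^{2/3}.$$

As $\eta\le1$, the number $X$ is bounded by an absolute constant. Substituting that bound on the right completes the proof. ∎

## 5 Structure of Graphs in the One-Dimensional Regime

In Sections 5 and 6, we consider a sequence of vertex-transitive graphs of bounded degree, with $k\ge2$ and $n/k\to\infty$. Call the sequence *mean-field* if $t_k=o(\mathcal K_k)$, and *one-dimensional* if $t_k\ge c\,\mathcal K_k$. Constants may now depend on the degree bound and on this $c$.

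In a mean-field sequence, (4) gives $\eta\to0$, so Theorem 4.3 is already asymptotically exact. This section shows that the other sequences deserve their name.

Let $\Gamma$ be the automorphism group, $o$ a fixed vertex, and $v(\ell)$ the size of a closed ball of radius $\ell$.

### 5.1 Two General Estimates

The following estimates hold for every vertex-transitive graph.

**Lemma 5.1.** *For every $\ell>0$ there is an integer $i\ge0$ such that $\Theta(4^{-i}\ell^2)\,v(\ell)\ge e^{-32}8^in$.*

*Proof.* Let $i$ be least such that $\ell'=2^{-i}\ell$ satisfies $v(\ell')\le8v(\ell'/2)$. Then $v(\ell)\ge8^iv(\ell')$. The function $f=(\ell'-\operatorname{dist}(o,\cdot))_+$ has $f^\top\mathcal Lf\le v(\ell')$ and $\|f\|^2\ge\ell'^2v(\ell')/32$. By Jensen's inequality, (1), and Cauchy–Schwarz,

$$e^{-32}\|f\|^2\le f^\top P_{\ell'^2}f\le\frac{\Theta(\ell'^2)}n\,v(\ell')\,\|f\|^2 .\qquad∎$$

**Lemma 5.2.** *Let $W\ne0$ be a space of complex functions on $V$, invariant under $\mathcal L$ and $\Gamma$, on which all eigenvalues of $\mathcal L$ are at most $\sigma$. Let $\Psi(x)$ be the projection of $\delta_x$ onto $W$, scaled to unit length. Then*

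$$\|\Psi(x)-\Psi(y)\|\le\sqrt{2d\sigma}\,\operatorname{dist}(x,y).$$

*Consequently, $\operatorname{diam}\mathcal G\ge(2d\sigma_2)^{-1/2}$.*

*Proof.* All the projections have the same length. Hence $\frac1d\sum_{y\sim x}\|\Psi(x)-\Psi(y)\|^2=2\langle\Psi(x),\mathcal L\Psi(x)\rangle\le2\sigma$, which gives the first claim. For the eigenspace of $\sigma_2$, the unit vectors $\Psi(x)$ sum to zero, so two of them are at distance at least one. ∎

### 5.2 A Harmonic Map to the Circle

For the rest of this section the sequence is one-dimensional. Put $r=\sqrt{t_k}$. By (4), $r\to\infty$. By (3),

$$\int_0^{r^2}\Theta\le Ckr^2,\qquad\Theta(t)\le Ckr^2/t\quad(0<t\le r^2). \tag{5}$$

A *chart of scale $R$* at a vertex $x$ is a map from the ball of radius $20R$ about $x$ to $\mathbb R$ with three properties. It sends $x$ to $0$. It changes distances by at most $R/100$. Its image comes within $R/100$ of every point of $[-19R,19R]$.

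**Lemma 5.3.** *We have $\operatorname{diam}\mathcal G\ge cr$. Along a subsequence, there are scales $R\to\infty$ with $R=o(r)$ at which every vertex has a chart.*

*Proof.* Take $t=r^2$. The square root of $p_t(x,x)-p_t(x,y)$ is a metric. By convexity and (5), its square on an edge is at most

$$\frac{d\,|\Theta'(t)|}n\le\frac{2d\,\Theta(t/2)}{nt}\le\frac{Ck}{nr^2}.$$

So for a small constant $c_1$, we have $p_t(o,y)\ge3k/(4n)$ whenever $\operatorname{dist}(o,y)\le c_1r$. Hence $v(c_1r)\le4n/(3k)<n$, which proves the diameter bound.

For $0<\varepsilon\le1$, Lemma 5.1 and (5) give

$$v(\varepsilon r)\ge c\,2^i\varepsilon^2n/k, \tag{6}$$

where $i$ is the integer that the lemma supplies for $\ell=\varepsilon r$. Pass to a subsequence on which $\Lambda(\varepsilon)=\lim kv(\varepsilon r)/(\varepsilon^2n)$ exists for every $\varepsilon=2^{-l}\le c_1/2$. By (6), $\Lambda\ge c$.

We claim that $\Lambda$ is unbounded. Otherwise (6) gives a constant $i_0$ such that $i\le i_0$ for each such $\varepsilon$ and all large $n$. Lemma 5.1 then gives $\Theta(4^{-i_0}\varepsilon^2r^2)\ge ck/\varepsilon^2$. So each of the intervals $4^{-i_0}\varepsilon^2r^2\cdot(1/4,1]$ eventually contributes at least $ckr^2$ to $\int_0^{r^2}\Theta$. These intervals are disjoint and there are arbitrarily many of them, contradicting (5).

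By packing, a ball of radius $c_1r/2$ is covered by at most

$$\frac{v(c_1r)}{v(\varepsilon r)}\le\frac{4/3+o(1)}{\varepsilon^2\Lambda(\varepsilon)}$$

balls of radius $2\varepsilon r$. Since graph distance is a path metric, iteration covers a ball of radius any fixed multiple of $r$ by boundedly many such balls. Thus a subsequence of $(V,\operatorname{dist}/r,o)$ converges to a proper geodesic space.

This space has more than one point. Limits of automorphisms act transitively on it. Its two-dimensional Hausdorff measure is zero, because $\Lambda$ is unbounded. By Section 2.3, it is a line or a circle. So for each small fixed $\delta$, charts of scale $\delta r$ exist for large $n$. Let $\delta\to0$ slowly. ∎

We work along this subsequence from now on. Write $\|\theta\|$ for the distance from $\theta$ to $0$ in $\mathbb T$. A *form* is a real antisymmetric function on oriented edges.

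**Lemma 5.4.** *For large $n$, there are a map $h:V\to\mathbb T$, a form $\omega$, a number $s>0$, and an integer $q\ge c/s$ with the following properties.*

1. *On each edge, $h(y)-h(x)=\omega(x,y)\bmod1$. At each vertex, $\sum_{y\sim x}\omega(x,y)=0$ and $\frac1d\sum_{y\sim x}\omega(x,y)^2=s^2$.*
2. *Every automorphism either preserves $\omega$ and rotates $h$, or negates $\omega$ and reflects $h$. The rotation angles that occur are exactly the multiples of $1/q$. In particular, each half-open arc of length $1/q$ contains the images of exactly $n/q$ vertices.*
3. *For all $x,y$, $\operatorname{dist}(x,y)\le C\|h(x)-h(y)\|/s+CR$.*

*Proof.* **Step 1: a cycle of cells.** Let $Y$ be a maximal set of vertices at pairwise distance at least $R$. In a chart, points of $Y$ have coordinates at least $0.99R$ apart, and every point of $[-18R,18R]$ is within $1.02R$ of such a coordinate.

Call two points of $Y$ *linked* if they are at distance at most $3R$ and no third point of $Y$ is closer to both than they are to each other. Within $10R$ of the centre of a chart, this holds exactly when their coordinates are consecutive. So each point of $Y$ is linked to exactly two others.

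Assign each vertex $x$ to a nearest point $z(x)\in Y$. The fibres of this assignment are the *cells*. If $x\sim y$, then $z(x)$ and $z(y)$ are equal or linked. Otherwise the chart at $x$ would show a point of $Y$ between them, whose distance from $x$ is at most $\operatorname{dist}(x,z(y))-0.97R<\operatorname{dist}(x,z(x))$.

Since $\mathcal G$ is connected, the links form a single cycle $(z_a)_{a\in\mathbb Z/N}$. The diameter bound gives $N\to\infty$. The charts also show that a walk staying within $3R$ of its start meets at most nine cells.

**Step 2: the form.** Let $\zeta(x,y)$ be $1/N$, $-1/N$, or $0$ according as the edge moves to the next cell, moves to the previous cell, or stays in its cell. Its sum around a closed walk is an integer, the *winding number*. Fix geodesics from each $x$ to $z(x)$ and from each $z_a$ to $z_{a+1}$. By the nine-cell bound, their $\zeta$-sums are $0$ and $1/N$, respectively. In particular, some closed walk has winding number one.

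Call a form *flat* if it sums to zero around every closed walk of length at most $6R$. Gradients are flat, and so is $\zeta$. In a sum of a flat form, any edge $xy$ can be replaced by the route $x\to z(x)\to z(y)\to y$ along the fixed geodesics. Its sum around a closed walk is therefore a fixed multiple of the winding number. Thus every flat form is a multiple of $\zeta$ plus a gradient.

Let $\omega$ be the component of $\zeta$ orthogonal to the gradients. It sums to zero at every vertex. Its sums around closed walks are integers, so it integrates to a map $h:V\to\mathbb T$. It spans the space of flat forms orthogonal to gradients, and $\Gamma$ preserves this space. So every automorphism sends $\omega$ to $\pm\omega$. This proves property 1, and $|\omega|\le\sqrt d\,s$.

The rotation angles form a finite subgroup of $\mathbb T$; let $q$ be its order. By transitivity, $h(V)$ has at most $2q$ points. A closed walk of winding number one goes around $\mathbb T$ in steps of size at most $\sqrt d\,s$. Hence $1/(2q)\le\sqrt d\,s$. This proves property 2 and the bound on $q$.

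**Step 3: distances.** Unroll the cycle of cells. The covering graph has vertices $(x,a)$ with $a\in\mathbb Z$ and $z(x)=z_{a\bmod N}$, and edges $(x,a)\sim(y,a+N\zeta(x,y))$. Its cells are indexed by $\mathbb Z$, and cell $a$ lies within distance $R$ of the lifted centre $\tilde z_a$. On the cover, $\omega$ is the gradient of a real harmonic function $\tilde h$ that lifts $h$.

Put $f_a=(2R-\operatorname{dist}(\cdot,\tilde z_a))_+$ on the cover, and consider the function $\sum_a(a/N)f_a\big/\sum_af_a$. Its denominator is at least $R$. At the two ends of an edge, the contributing indices lie in an interval of bounded length. So it changes by at most $C/(NR)$ along each edge. Its gradient descends to $\mathcal G$, where it differs from $\zeta$ by a gradient. Since $\omega$ has the least norm among such forms,

$$s\le C/(NR). \tag{7}$$

In particular, $\tilde h$ varies by at most $C/N$ on a cell.

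Given $x,y$, put $\lambda=\|h(x)-h(y)\|$. Choose lifts whose $\tilde h$-values differ by $\lambda$, lying in cells $a\le a'$. By the maximum principle, the values of $\tilde h$ on cells $a,\dots,a'$ lie in an interval of length $\lambda+C/N$. By property 2 and (7), these cells contain at most $n(\lambda+C/N)$ vertices.

Each cell contains a ball of radius $R/3$. The charts give $v(R/3)\ge cv(R)\ge cn/N$. Hence $a'-a\le CN\lambda+C$, and $\operatorname{dist}(x,y)\le CNR\lambda+CR$. Now (7) gives property 3. ∎

### 5.3 The Low Eigenfunctions

Let $\Gamma^+$ be the subgroup preserving $\omega$. It has at most two orbits on $V$. Eigenfunctions are now normalized with respect to the uniform probability measure.

**Lemma 5.5.** *There are constants $c_2,c_3>0$ such that the following holds for large $n$. For the integers $|j|\le c_2/s$, there are orthonormal eigenfunctions $\psi_j=a_j\cdot(\chi_j\circ h)$ with eigenvalues $\lambda_j$, where $a_j$ is constant on each orbit of $\Gamma^+$ and*

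$$a_j=1+O(|js|^3),\qquad\lambda_j=2\pi^2j^2s^2+O(|js|^3).$$

*Every eigenfunction with eigenvalue at most $c_3/R^2$ lies in their span. Moreover,*

$$c\le ksr\le C,\qquad\sigma_2=(2\pi^2+o(1))s^2. \tag{8}$$

*Proof.* Let $\theta_\gamma$ be the rotation angle of $\gamma\in\Gamma^+$, and put

$$W_j=\{f:\ f\circ\gamma=\chi_j(\theta_\gamma)f\text{ for all }\gamma\in\Gamma^+\}.$$

These spaces are $\mathcal L$-invariant, and they are orthogonal for distinct residues of $j$ modulo $q$. Their sum is the space of functions invariant under the normal subgroup $\Gamma^0=\{\gamma\in\Gamma^+:\theta_\gamma=0\}$.

The elements of $W_j$ are the products $a\cdot(\chi_j\circ h)$ with $a$ constant on the orbits of $\Gamma^+$. On the factor $a$, the Laplacian acts by the self-adjoint operator

$$(\mathcal L_ja)(x)=a(x)-\frac1d\sum_{y\sim x}\chi_j(\omega(x,y))\,a(y).$$

The operator $\mathcal L_0$ has the eigenvalue $0$ and, if there are two orbits, one more eigenvalue, which is at least $2/d$. Also $\|\mathcal L_j-\mathcal L_0\|=O(|js|)$. By Taylor expansion and property 1,

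$$\mathcal L_j\mathbf 1=2\pi^2j^2s^2\,\mathbf 1+O(|js|^3).$$

For small $c_2$, the operator $\mathcal L_j$ thus has an eigenpair $(\lambda_j,a_j)$ as stated, and its other eigenvalue, if any, exceeds $1/d$. We take $c_2$ so small that also $|j|<q/2$ and $\pi^2j^2s^2\le\lambda_j\le3\pi^2j^2s^2$ in this range.

Let $W$ be the span of the eigenfunctions with eigenvalue at most $c_3/R^2$. Suppose that the part of $W$ orthogonal to the $\Gamma^0$-invariant functions is nonzero, and apply Lemma 5.2 to it. The vectors $\Psi(\gamma o)$ with $\gamma\in\Gamma^0$ sum to zero, so one of them is at distance at least one from $\Psi(o)$. But property 3 gives $\operatorname{dist}(o,\gamma o)\le CR$. This is impossible for small $c_3$.

Next suppose that $W\cap(W_j+W_{-j})\ne0$ for some $1\le j\le q/2$. This space is $\Gamma$-invariant, so Lemma 5.2 applies to it. Choose $\gamma\in\Gamma^+$ with $\theta_\gamma=\lfloor q/(2j)\rfloor/q$. Then $j\theta_\gamma\in[1/4,1/2]$, and

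$$1\le|\chi_j(\theta_\gamma)-1|=\|\Psi(\gamma o)-\Psi(o)\|\le\frac{C\sqrt{c_3}}R\Big(\frac1{js}+R\Big).$$

For small $c_3$ this forces $js\le C/R\le c_2$. The spanning claim follows.

Finally, recall that $\Theta(r^2)=k$. By (5), for a large constant $M_0$, the eigenvalues above $M_0/r^2$ contribute at most $e^{-M_0/2}\Theta(r^2/2)\le k/4$. Since $R=o(r)$, the others are among the $\lambda_j$, so there are at most $1+C/(sr)$ of them. As $k\ge2$, this gives $k\le C/(sr)$. Conversely, each $|j|\le1/(sr)$ contributes at least $c$, so $k\ge c/(sr)$. In particular $\lambda_1\le C/r^2$, and hence $\sigma_2=\min_{j\ne0}\lambda_j=(2\pi^2+o(1))s^2$. ∎

## 6 Sharp Constants for Vertex-Transitive Graphs

In this section, we evaluate optimal and random groups in the one-dimensional regime, and then combine the two regimes.

### 6.1 Splitting the Energy

We keep the setting of Lemma 5.5. Put $M=\min(\ln r,\,r/R)$, which tends to infinity, and $\varepsilon=M^{-1/2}$. Define

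$$I(\mu)=n\int_0^{\varepsilon r^2}\mu^\top P_t\mu\,dt,\qquad\alpha=\frac1k\int_0^{\varepsilon r^2}\Theta,\qquad\beta=\frac1{k^2s^2}.$$

By (5) and (8), $\alpha\le Cr^2$, $cr^2\le\beta\le Cr^2$, and $1/q\le C/(kr)$.

Let $J=\{j\ne0:\lambda_j\le M/r^2\}$. It indexes all nonzero eigenvalues up to $M/r^2$. It contains every $j$ with $0<|j|\le c\sqrt M\,k$. Its elements satisfy $|j|\le C\sqrt M\,k$ and $|js|\le\sqrt M/r$.

**Lemma 6.1.** *Let $\mu$ be a probability vector on at most $k$ vertices, and let $\nu$ be its image under $h$. Uniformly in $\mu$,*

$$Q(\mu)=(1+o(1))\big(I(\mu)+s^{-2}Q_\circ(\nu)\big).$$

*Proof.* Split the integral defining $Q$ at time $\varepsilon r^2$. This gives

$$Q(\mu)=I(\mu)-\varepsilon r^2+\sum_{j\in J}\frac{e^{-\varepsilon r^2\lambda_j}}{\lambda_j}\,|\mu^\top\psi_j|^2+\mathrm{Err}. \tag{9}$$

The last term comes from the eigenvalues above $M/r^2$. Since $\mu^\top P_t\mu$ decreases in $t$,

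$$0\le\mathrm{Err}\le\frac{r^2}M\,n\mu^\top P_{\varepsilon r^2}\mu\le\frac{I(\mu)}{M\varepsilon}=\varepsilon I(\mu).$$

By Lemma 2.2, $s^{-2}Q_\circ(\nu)\ge\beta/6$, so the term $\varepsilon r^2$ is negligible as well.

To treat the sum, let $0\le\nu'\le\nu$ be a measure. The Fejér kernel is nonnegative, so for every integer $j_0$,

$$\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)|\hat\nu'(j_0+j)|^2\le\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)|\hat\nu(j)|^2\le1+2\pi^2k^2Q_\circ(\nu).$$

Hence, for every block $B$ of $k$ consecutive integers,

$$\sum_{j\in B}|\hat\nu'(j)|^2\le Ck^2Q_\circ(\nu). \tag{10}$$

Let $\nu_1,\nu_2$ be the images of the restrictions of $\mu$ to the orbits of $\Gamma^+$, with $\nu_2=0$ if there is only one orbit. Lemma 5.5 gives

$$|\mu^\top\psi_j-\hat\nu(j)|\le C|js|^3\big(|\hat\nu_1(j)|+|\hat\nu_2(j)|\big).$$

Covering $J$ by $O(\sqrt M)$ blocks and using (8) and (10), we obtain

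$$\sum_{j\in J}\frac{|\mu^\top\psi_j-\hat\nu(j)|^2}{\lambda_j}\le CM^{5/2}r^{-6}\,s^{-2}Q_\circ(\nu).$$

By the triangle inequality, we may therefore replace $\mu^\top\psi_j$ by $\hat\nu(j)$ in (9). We may also replace the denominator by $2\pi^2j^2s^2$.

Let $L=M^{1/8}$. The indices $0<|j|\le Lk$ lie in $J$ and satisfy $\varepsilon r^2\lambda_j\le C\varepsilon L^2=o(1)$. By (10), the indices $|j|>Lk$ account for an $O(1/L)$ fraction of $Q_\circ(\nu)$. So the sum in (9) equals $(1+o(1))s^{-2}Q_\circ(\nu)$. ∎

### 6.2 Optimal and Random Groups

Let $\vartheta(t)=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2t}$ be the heat trace of the circle. Define

$$\kappa_k=k^2\int_0^\infty\Big(\frac{\vartheta(t)}k-1\Big)_+dt,\qquad c_k=2\pi^2\Big(\frac16-\kappa_k\Big).$$

From here on, $c_k$ always denotes this number. Poisson summation and comparison with an integral give $(2\pi t)^{-1/2}\le\vartheta(t)\le1+(2\pi t)^{-1/2}$. Therefore

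$$\frac1{2\pi}\le\kappa_k\le\frac k{2\pi(k-1)}. \tag{11}$$

So $c_k$ is bounded and tends to $\pi^2/3-\pi$.

**Lemma 6.2.** *In the setting above,*

$$\mathcal K_k=\alpha+\kappa_k\beta+o(\beta),\qquad H_k^*=\alpha+\tfrac16\beta+o(\beta),$$

$$\alpha+\big(\tfrac16+c\big)\beta-o(\beta)\le\bar H_k\le\tfrac32\alpha+\beta+o(\beta).$$

*Proof.* **The group Kemeny constant.** We compare $\mathcal K_k$ with $\kappa_k\beta=\int_0^\infty(\vartheta(s^2t)/k-1)_+\,dt$. Times below $\varepsilon r^2$ contribute $\alpha-\varepsilon r^2$ to the first integral and $O(\sqrt\varepsilon\,r^2)$ to the second. Both integrands vanish beyond $Cr^2$.

In between, the integral of $|\Theta(t)-\vartheta(s^2t)|$ has three sources:

- The eigenvalues above $M/r^2$ contribute at most $(r^2/M)\Theta(\varepsilon r^2)\le C\varepsilon kr^2$.
- The nonzero integers outside $J$ contribute at most $\sum_{|j|>c\sqrt Mk}(js)^{-2}\le C\varepsilon kr^2$.
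- Each $j\in J$ contributes at most $Cr^4|js|^3$, for a total of at most $CM^2kr$.

All three are $o(k\beta)$, which proves the first formula.

**Lower bounds.** For $\mu$ supported on $k$ vertices, the diagonal terms give $I(\mu)\ge\alpha$. By Lemmas 2.1, 2.2, and 6.1, a $k$-set $S$ whose image has gaps $g_i$ satisfies

$$H(S)\ge(1-o(1))\Big(\alpha+\frac\beta6+\frac1{6s^2}\sum_ig_i\Big(g_i-\frac1k\Big)^2\Big).$$

This proves the lower bound on $H_k^*$.

A fixed arc of length $3/(2k)$ contains the images of $(3/2+o(1))n/k$ vertices. A uniform $k$-set misses it with probability at least $(1-(3/2+o(1))/k)^k\ge1/16-o(1)$. Averaging over the position of the arc, the gaps of length at least $3/(2k)$ have expected total length at least $1/16-o(1)$. This proves the lower bound on $\bar H_k$.

**A nearly optimal group.** For $1\le i\le k$, choose $x_i$ independently and uniformly among the vertices mapped into $[i/k,(i+\sqrt\varepsilon)/k)$. These vertex sets are disjoint. Each has at least $\sqrt\varepsilon\,n/(2k)$ elements, because $1/q=o(\sqrt\varepsilon/k)$.

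Give the $x_i$ their midpoint weights. All gaps and weights equal $(1+o(1))/k$. So $s^{-2}Q_\circ(\nu)=\beta/6+o(\beta)$, and the diagonal part of $I(\mu)$ is $\alpha+o(\beta)$. For each $i$,

$$\mathbb E\sum_{i'\ne i}p_t(x_i,x_{i'})\le\frac{2k}{\sqrt\varepsilon\,n}.$$

Hence the rest of $I(\mu)$ has mean $O(\sqrt\varepsilon\,r^2)$. Lemmas 2.1 and 6.1 give the upper bound on $H_k^*$.

**A random group.** By monotonicity of $H$, it suffices to treat $k$ independent uniform vertices. List $V$ in nondecreasing order of $h\in[0,1)$. Take independent uniform $U_i\in(0,1)$, and let $x_i$ be the vertex in position $\lceil nU_i\rceil$. This preserves order, and property 2 gives $|h(x_i)-U_i|\le1/q$.

The gaps $g_i$ and midpoint weights $w_i$ of the points $h(x_i)$ thus differ from those of the points $U_i$ by at most $2/q=o(1/k)$. Among $k$ uniform points on $\mathbb T$, a gap has third moment $6/(k(k+1)(k+2))$, and the sum of two adjacent gaps has second moment $6/(k(k+1))$. Therefore

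$$\mathbb E\,\frac16\sum_ig_i^3\le\frac{1+o(1)}{k^2},\qquad\mathbb E\sum_iw_i^2\le\frac{3/2+o(1)}k.$$

For $i\ne i'$, the weight $w_i$ is at most $2/q$ plus the length of the gap containing $U_i$ that the other $k-2$ points leave. The same holds for $w_{i'}$. These lengths have conditional second moments $O(k^{-2})$, so $\mathbb E[w_iw_{i'}\mid U_i,U_{i'}]\le C/k^2$.

Since $\mathbb E\,p_t(x_i,x_{i'})=1/n$, the vector $\mu=\sum_iw_i\delta_{x_i}$ satisfies

$$\mathbb E\,I(\mu)\le(3/2+o(1))\alpha+C\varepsilon r^2,\qquad\mathbb E\,s^{-2}Q_\circ(\nu)\le\beta+o(\beta).$$

Lemmas 2.1 and 6.1 finish the proof. ∎

### 6.3 Combining the Two Regimes

It remains to show that the correction $c_k/(k^2\sigma_2)$ is negligible in the other regime.

**Lemma 6.3.** *In a mean-field sequence, $k^2\sigma_2\mathcal K_k\to\infty$.*

*Proof.* Put $D=t_k+d=o(\mathcal K_k)$. By Lemma 4.1,

$$\Theta(u)\le1+150k(D/u)^{1/3}\qquad(u\ge t_k). \tag{12}$$

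At $u=(300k)^3D$ this gives $e^{-\sigma_2u}\le1/2$, which settles subsequences with bounded $k$.

Suppose that $k\to\infty$ and $k^2\sigma_2\mathcal K_k\le C$ along a subsequence. By Lemma 5.2, $\operatorname{diam}\mathcal G\ge ck\sqrt{\mathcal K_k}$. So for a small constant $c'$, there are $k$ disjoint balls of radius $\ell=c'\sqrt{\mathcal K_k}$, and $v(\ell)\le n/k$. Lemma 5.1 gives $\Theta(4^{-i}\ell^2)\ge e^{-32}8^ik$ for some $i$. By (3), $i$ is bounded. Hence $\Theta(c\,\mathcal K_k)\ge ck$, whereas (12) gives $\Theta(c\,\mathcal K_k)=o(k)$. This is a contradiction. ∎

We can now state the main result.

**Theorem 6.4.** *Consider any sequence of connected unweighted vertex-transitive graphs of bounded degree, with $2\le k=o(n)$.*

1. *The optimum satisfies*
$$H_k^*=(1+o(1))\Big(\mathcal K_k+\frac{c_k}{k^2\sigma_2}\Big).$$
2. *We have $\mathcal K_k\le H_k^*\le(\pi/3+o(1))\,\mathcal K_k$ and $\bar H_k\le(6+o(1))\,H_k^*$.*
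3. *We have $\bar H_k/H_k^*\to1$ if and only if $k^2\sigma_2\mathcal K_k\to\infty$. In that case, $H_k^*$, $\bar H_k$, and $H_k^{\rm gr}$ all equal $(1+o(1))\mathcal K_k$.*

*Proof.* Every subsequence has a further subsequence that is either mean-field, or one-dimensional and covered by Lemma 6.2. It suffices to treat these two cases.

In the mean-field case, Theorem 4.3 shows that $H_k^*$, $\bar H_k$, and $H_k^{\rm gr}$ all equal $(1+o(1))\mathcal K_k$. Lemma 6.3 gives $k^2\sigma_2\mathcal K_k\to\infty$. All three claims follow.

In the one-dimensional case, (8) gives $\beta=(2\pi^2+o(1))/(k^2\sigma_2)$, so claim 1 follows from Lemma 6.2. Together with (11), that lemma also gives

$$\frac{H_k^*}{\mathcal K_k}\le\frac{\alpha+\beta/6}{\alpha+\beta/(2\pi)}+o(1)\le\frac\pi3+o(1),\qquad\frac{\bar H_k}{H_k^*}\le\frac{3\alpha/2+\beta}{\alpha+\beta/6}+o(1)\le6+o(1).$$

Finally, $\alpha\le C\beta$. So $k^2\sigma_2\mathcal K_k$ stays bounded and $\bar H_k/H_k^*$ stays away from one, which proves claim 3. ∎

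## 7 Results on Model Networks

The following calculations show that the constants in Theorem 6.4 are sharp, and they explain the hypotheses.

**Cycles.** A group with gaps $g_i$ in the $n$-cycle has $H(S)=\frac1n\sum_i\binom{g_i+1}3$. Averaging over all groups gives

$$\bar H_k=\binom{n+1}{k+2}\Big/\binom nk=\frac{(n+1)(n-k)}{(k+1)(k+2)}.$$

Let $k\to\infty$ with $k=o(n)$. Nearly equal gaps are optimal, so $H_k^*\sim n^2/(6k^2)$. The local limit theorem gives $\Theta(t)\sim n(2\pi t)^{-1/2}$ for $1\ll t\ll n^2$, and hence $\mathcal K_k\sim n^2/(2\pi k^2)$. Thus $\bar H_k/H_k^*\to6$ and $H_k^*/\mathcal K_k\to\pi/3$.

**Graphs of small diameter.** By (4) and Lemma 5.2, the criterion in claim 3 holds whenever $(\operatorname{diam}\mathcal G)^2=o(nk)$. For $k=o(n)$, this covers bounded-degree vertex-transitive expanders and tori with equal sides in any fixed dimension at least three. It also covers square two-dimensional tori when $k\to\infty$.

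**Role of the hypotheses.** Some homogeneity is necessary. In a star the centre has walk centrality $1/2$, while each leaf has walk centrality of order $n$.

Edge weights cannot be allowed. Give the 4-cycle the weights $1,w,1,w$, so that it remains vertex-transitive. Two opposite vertices have $H(S)=1/2$. The ends of an edge of weight one have $H(S)=(1+w)/(2w)$. So $\bar H_2/H_2^*\to\infty$ as $w\to0$.

The constant $\pi/3$ needs a degree bound. The Cartesian product of the complete graphs $K_m$ and $K_3$ has the eigenvalue $3/(m+1)$ twice, and its other nonzero eigenvalues are $1+o(1)$. Lemma 2.1 gives $H_2^*\sim3m/2+m/6$, while $\mathcal K_2\sim3m/2+(1-\ln2)m/6$. The ratio tends to $10/(10-\ln2)>\pi/3$.

## 8 Related Work

Mavroforakis, Mathioudakis, and Gionis [17] and Xia et al. [21] studied the choice of absorbing vertices on general graphs. Their greedy guarantees concern the decrease of the objective from the best single vertex. Theorem 4.3 bounds the objective itself, on walk-regular graphs.

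For particular lattices, Montroll [20] computed trapping times for periodic traps, and den Hollander [8] treated random traps. The factor six on the line can be read from these classical calculations. What is new here is that no sequence of bounded-degree vertex-transitive graphs with $k=o(n)$ does worse. Grebenkov and Kolokolnikov [11] recently studied optimal trap densities in heterogeneous continuous media.

Aldous [1] analysed hitting times on vertex-transitive graphs whose relaxation time is negligible against the hitting time. Berestycki, Hermon, and Teyssier [5] estimated $\mathcal K/H(S)$ for sets of fixed size under a diameter condition, and they refined the exponential approximation of stationary hitting times in [6]. Our criterion is a version of Aldous's condition for groups of any size $k=o(n)$, and we also determine the optimum when it fails. Avena and Gaudillière [3] extended Kemeny's identity in another direction. They showed that the roots of a random spanning forest form a random group whose mean hitting time is independent of the start.

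Benjamini, Finucane, and Tessera [4] identified the scaling limits of vertex-transitive graphs of large diameter. DeVos and Mohar [9] derived ring-like structure from small separators. Hermon [13] announced, as joint work with Benjamini, Tessera, and Tointon, convergence to a circle when mixing and hitting times are comparable. Section 5 needs information at a scale that can be far below the diameter, as well as control of the eigenfunctions. Its compactness step follows Gromov's method [12].

Several tools are borrowed. Truncating the heat kernel to bound a Green energy from below, as in Theorem 3.2, goes back to Elkies (see [15]). Lemma 5.1 uses the test-function method of Coulhon and Grigor'yan [7]. Lemmas 4.1 and 5.2 use spectral embeddings in the manner of Lyons and Oveis Gharan [16]. Inequality (10) is an instance of the majorant principle [19].

## 9 Conclusion

We introduced a group Kemeny constant $\mathcal K_k$. On unweighted walk-regular graphs with $k\le n/2$, it determines the optimal, greedy, and mean random centralities up to an absolute factor. On unweighted vertex-transitive graphs of bounded degree with $2\le k=o(n)$, the spectrum determines the optimum asymptotically. There, optimization gains asymptotically at most a factor of six over random choice, and it gains a constant factor only in the one-dimensional regime.

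The absolute constant in Theorem 4.3 is large, and the compactness argument behind Theorem 6.4 gives no rate of convergence. We do not know whether $\bar H_k\le6H_k^*$ holds for every connected unweighted vertex-transitive graph and every $k$.
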